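# When Is Density Evolution the True Limit of a Verifier Network? A Trichotomy, Optimal Wiring, and Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aghazadeh and Pishro-Nik model a network of AI agents as a bounded-degree factor graph of Boolean verifiers whose failures are erasures. They use density evolution (DE) to compute the fraction of subclaims that logical forcing leaves unresolved, and ask whether this prediction is also an information-theoretic limit.

For perfect communication channels we answer this for every finite library of verifier functions. There are three cases, each with an explicit description. For *flat* libraries, such as AND with implication, no decoder making $o(n)$ errors beats DE on any locally tree-like wiring. For the remaining *tame* libraries, such as Horn clauses, no zero-error decoder beats DE on the random wiring away from the jumps of DE, but on some ensembles a decoder with exponentially small error probability does. For every other library, a zero-error decoder beats DE on some ensemble.

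For tame libraries we also solve two further problems. With perfect channels and an arbitrarily small fraction of trusted subclaims, the best wiring with given tree-like local statistics attains the best DE fixed point. With lossy channels and unlimited rounds, we determine the zero-error limit on the random wiring, assuming that the channels form an irreducible supercritical percolation and that a continuity condition holds.

## I. Introduction

A system of imperfect agents can check a long proof or program by splitting it into subclaims and running many small verifiers. Some agents abstain, some verifiers time out, and some messages are lost. When subclaims remain unresolved, the designer needs to know why. The evidence may be insufficient, or it may be present but beyond the reach of the rule that combines it.

Aghazadeh and Pishro-Nik [1] give a model in which this question is precise. They analyze *logical forcing*, which certifies a subclaim when one verdict and previously certified values imply it. They prove that no sound protocol with a fixed number of rounds does asymptotically better. They leave open whether an information-theoretic bound matches DE once the limits on rounds and message size are removed, and they raise the question without the soundness restriction as well.

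### A. Local and global certification

Suppose that a verifier for $x\Rightarrow y$ passes and a verifier for $x\wedge y$ fails. Then $x=0$, although neither verdict forces anything. Large random graphs have few short cycles of this kind, but they have many long ones. For parity checks, long cycles let optimal decoding beat message passing [2]. We determine the verifier libraries for which this can happen.

We allow unlimited rounds at each network size. We do not evaluate the cut-set bound suggested in [1]. Instead we compare DE with the optimal decoder, which decides whether any matching bound can exist.

### B. A toy example

Let every verifier test a rule $x_1\wedge x_2\Rightarrow y$. Each subclaim is the conclusion of two rules and a premise of four. A subclaim is false with probability $10^{-3}$ and directly observed with probability $10^{-3}$. A verdict is lost with probability $10^{-3}$, and channels are perfect.

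On a large randomly wired network, no sound decoder certifies more than $0.7\%$ of the subclaims, whatever its computing power. Now arrange the same verifiers, with the same degrees, in a pipeline, and supply an arbitrarily small fraction of the values. Logical forcing then certifies at least $99.8\%$ in the limit. Section VII verifies both numbers.

### C. Main contributions

**C1. A trichotomy (Theorem 1).** With perfect channels, DE is the limit for sound decoders on all regular ensembles exactly when the library is tame. It is the limit for decoders making $o(n)$ errors exactly when the library is flat. Regularity excludes only jump points of DE.

**C2. A finite-length global converse (Theorem 2).** For a tame library on any bounded-degree graph with few short cycles, logical forcing is nearly optimal among all sound decoders, on average over the rate at which extra values are revealed.

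**C3. Optimal wiring (Theorem 3).** For tame libraries and perfect channels, we find the optimum over all wirings with a given local tree law, allowing a vanishing fraction of trusted subclaims. On regular ensembles, the random wiring is the worst choice for sound decoders.

**C4. The limit with all three erasure tiers (Theorem 4).** For tame libraries, under a connectivity condition and a regularity condition, we compute the optimal residual of sound protocols with unlimited rounds over lossy channels.

### D. Organization of the paper

Section II reviews related work and Section III fixes the model. Section IV states the trichotomy, which Sections V and VI prove. Section VII treats wiring and Section VIII treats lossy channels. Sections IX and X give an outlook and conclude. The appendices contain three random-graph estimates.

## II. Related Work

### A. Iterative and optimal decoding

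For LDPC codes on the erasure channel, the Maxwell construction describes the gap between iterative and optimal decoding [2]. Spatial coupling raises the iterative threshold to the Maxwell threshold [3], [4], and our pipeline borrows its layers and known boundary. Zhu [5] shows that redundant checks in a logarithmic weight range do not raise the peeling threshold of random regular codes. Bounding optimal inference between two DE fixed points by revealing a boundary is standard; see Montanari [6].

### B. Constraint satisfaction and random graphs

Our classes come from Schaefer's Horn, dual Horn and bijunctive relations [7]. The flat classes correspond to the bijunctive and implicative hitting-set classes in its refinement [8]. Functions with two Horn level sets were characterized by Eiter, Ibaraki and Makino [9]. Gadgets with limited variable occurrences appear in Feder [10].

The closest precedents for our positive results are two cases in which propagation is exact on every graph. For AND verifiers, logical forcing is the definite-defectives rule of group testing [11]. Moore, Istrate, Demopoulos and Vardi [12] compute the implied positive literals of random Horn formulas.

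Cooley, Lee and Ravelomanana [13] prove rapid convergence of warning propagation under a stability hypothesis. We need an exponential estimate without that hypothesis, and we obtain it with random clocks in the style of Janson and Luczak [14]. We also use the 2-SAT extension argument of [15] and entropy counting in the style of [16]. For a single channel fidelity on expanders, the giant-component structure behind Section VIII is studied in [17].

### C. What is new

The converse in [1] concerns a bounded neighborhood, while ours allow the whole transcript. For tame libraries, propagation is generally not exact, as Section I-A shows. The key observation is that a long chain of consequences of a *false* assumption contains, possibly after contraposition, a long chain of consequences of a *true* one. Such chains are rare, because a few extra observations would trigger them. To our knowledge, the resulting classification, the wiring optimum and the relaying limit are new.

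## III. The Model and Preliminaries

### A. Ensembles and wirings

A *library* is a finite set of Boolean functions. An *ensemble* $\lambda$ over it, as in [1], has finitely many variable roles and check templates, each with positive limiting proportion. A template specifies a check role, a library function, and the variable role at each input. A *socket type* is a template together with an input position. Each variable role has a law for its numbers of sockets, and the counts on the two sides balance. Degrees and arities are at most $\Delta\ge2$. We impose no minimum degree.

The *random wiring* on $n$ variables matches half-edges uniformly within each socket type. Its local limit is a Galton–Watson tree $\mathbb T$. More generally, a *wiring* of $\lambda$ is a graph sequence with these roles, templates and degree bound whose empirical neighborhood laws converge in probability to those of $\mathbb T$.

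Given the graph, the following are drawn independently, with parameters that may depend on the roles involved.

- Subclaim $i$ has true value $X_i=1$ with probability $\beta\in(0,1)$.
- Its value is observed with probability $1-\epsilon^{\rm V}>0$.
- Check $a$ reports its verdict $f_a(X_{\partial a})$ with probability $1-\epsilon^{\rm C}$.
- Each directed edge is permanently open with probability $\eta>0$.

Until Section VIII we take $\eta=1$. "Whp" means with probability tending to one.

### B. Decoders

A reported verdict restricts the inputs of $a$ to a level set $R_a$ of $f_a$. A *solution* is an assignment consistent with all observations and verdicts. A variable is *determined* if all solutions agree on it. Let $P_{\rm opt}$ be the fraction of undetermined variables.

A decoder sees the graph and the transcript. For each variable it outputs a value or abstains. It is *sound* if it never errs, and *almost sound* if its expected number of errors is $o(n)$. Every solution has positive posterior probability, so $P_{\rm opt}$ is the least abstention fraction of a sound decoder. Flooding attains it when rounds are unlimited.

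### C. Logical forcing and density evolution

A check *forces* a socket from a set $J$ of sockets if every tuple of $R_a$ that is correct on $J$ is correct at that socket. This defines a closure operator on its sockets. For an erased verdict the operator is the identity.

A set of variables is *closed* if it contains the observed variables and every variable forced from it by a check. Write $\operatorname{cl}(S)$ for the least closed set containing $S$. Logical forcing certifies $\operatorname{cl}(\varnothing)$ and leaves a fraction $P_{\rm LF}\ge P_{\rm opt}$ unresolved.

We use two standard facts, both of which underlie the analysis in [1].

- **(F1)** On any wiring, the empirical average of a function of a bounded-radius neighborhood and its transcript converges in probability to its expectation on $\mathbb T$.
- **(F2)** On a finite tree, logical forcing certifies exactly the determined variables.

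The *type* of a half-edge is its socket type together with the true value it carries. The *kind* of a variable records its half-edge types and whether it is observed. The kind of a check records its half-edge types and its closure operator.

For a vector $v$, declare each half-edge of type $t$ to be *given* independently with probability $v_t$. Define three monotone polynomial maps:

- $F_t(v)$ is the probability that the variable at a random type-$t$ half-edge is observed or has another given half-edge.
- $G_t(v)$ is the probability that a random type-$t$ check socket is forced by the other given sockets.
- $P(v)$ is the probability that a random variable is unobserved and has no given half-edge.

The DE fixed-point equations are
$$u=F(v),\qquad v=G(u).\tag{1}$$
Let $P_{\rm DE}$ and $P_{\rm best}$ be the values of $P(v)$ at the least and greatest solutions. The first is the residual of [1]. It is the probability that the root of $\mathbb T$ has no finite forcing derivation. By (F1), every wiring satisfies
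$$P_{\rm opt}\le P_{\rm LF}\le P_{\rm DE}+o(1)\quad\text{whp}.\tag{2}$$

To interpret $P_{\rm best}$, let $\mathcal B_r$ be the closure in $\mathbb T$ of the variables at distance at least $2r$ from the root, and put $\mathcal B=\bigcap_r\mathcal B_r$. Iterating (1) from $u=1$ shows that the root lies outside $\mathcal B$ with probability $P_{\rm best}$.

*Hints at rate $s$* reveal each value independently with probability $s$. They produce the ensemble $\lambda_s$ in which every $\epsilon^{\rm V}$ is multiplied by $1-s$. Put
$$P_{\rm DE}^-=\lim_{s\downarrow0}P_{\rm DE}(\lambda_s).$$
Call $\lambda$ *regular* if $P_{\rm DE}^-=P_{\rm DE}$. By monotonicity, $\lambda_s$ is regular for all but countably many $s$.

## IV. Three Classes of Verifiers

**Definition 1.** A function of arity $d$ is *fail-fast* if, for some ordering of its inputs, its output depends only on the position $p(x)$ of the first zero. Here $p(x)=d+1$ if there is no zero. It is *shallow* if, in addition, no fixing of inputs yields $x_1\wedge x_2\Rightarrow x_3$ or its negation. The *dual* notions exchange $0$ and $1$. A function is *2-witness* if both level sets are conjunctions of clauses with at most two literals.

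A library is **tame** if its functions are all fail-fast, all dual fail-fast, or all 2-witness. It is **flat** if they are all shallow, all dual shallow, or all 2-witness.

| Class | Example libraries |
|---|---|
| Flat | AND with implication; OR; majority of three |
| Tame, not flat | Horn rules with two or more premises, with or without AND |
| Not tame | Three-input XOR; three-input AND with two-input OR |

**Theorem 1 (Trichotomy).** Fix a library and let $\eta=1$.

(a) If the library is flat, then $P_{\rm best}=P_{\rm DE}$ for every ensemble. On every wiring, every almost sound decoder has expected abstention fraction at least $P_{\rm DE}-o(1)$.

(b) If it is tame, then on the random wiring of every ensemble, $P_{\rm opt}\ge P^-_{\rm DE}-o(1)$ whp. For regular ensembles, $P_{\rm opt}\to P_{\rm DE}$ in probability.

(c) If it is not flat, then for every $\xi\in(0,1/4]$ there are a regular ensemble and a variable role with the following property. DE leaves at least a fraction $1-\xi$ of that role unresolved. On the random wiring, a decoder extending logical forcing leaves at most a fraction $\xi$ of it unresolved whp, and makes an error with probability $e^{-\Omega(n)}$. If the library is not tame, this can be achieved by a sound decoder.

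In (c), the overall abstention fraction is below $P_{\rm DE}$ by a positive constant. So neither class can be enlarged. We omit the dual cases from all proofs, since they follow by exchanging $0$ and $1$.

**Lemma 1 (Fail-fast structure; cf. [9]).** A function is fail-fast if and only if both level sets are closed under coordinatewise AND. Every forcing step through such a function can be taken to have one of two forms:

1. a one is forced by ones at earlier inputs;
2. a zero is forced by ones and at most one zero, which is at a later input.

If the function is shallow, each step has at most one premise or forces a zero from ones alone.

*Proof.* Since $p(x\wedge y)=\min(p(x),p(y))$, the level sets of a fail-fast function are closed. Conversely, suppose both level sets of a nonconstant $f$ are closed. The one missing the zero vector has a nonzero least element. Hence some $x_j=0$ fixes the output. Put $j$ first and apply induction to $f|_{x_j=1}$.

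A level set has the form $\{x:p(x)\in Z\}$, where we may assume $Z\ne\varnothing$. It is defined by the clauses
$$\bigwedge_{k\in Z,\ k<j}x_k\Rightarrow x_j\qquad(j\notin Z,\ j<\max Z),\tag{3}$$
together with $\neg\bigwedge_{k\in Z}x_k$ if $d+1\notin Z$. No variable occurs with both signs, so every nontautological implied clause contains one of these. This gives the two forms.

Suppose a clause (3) has two premises $k,k'$. Fix input $\max Z$ to zero if it exists, and fix all other inputs except $k,k',j$ to one. The result is $x_k\wedge x_{k'}\Rightarrow x_j$ or its negation, so the function is not shallow. ∎

For a 2-witness function, every forcing step needs at most one premise, because resolution preserves the bound of two literals per clause.

## V. Global Converses

### A. Long implication chains are rare

Fix a transcript and a closed set $D$. Substitute the true values on $D$ into each $R_a$. The resulting *residual relation* is nonempty and has no constant coordinate.

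One literal *implies* another if it does so in some residual relation. A *$k$-chain* is a sequence of $k$ literals on distinct variables outside $D$, each implying the next. For $k\ge2$, put
$$\delta_k=\min_{1\le l<k}\Big(\frac1l+\frac{\Delta^{2l}}{k-l}\Big)=O_\Delta(1/\log k).$$

**Lemma 2.** For any library, graph and transcript, let $D_s$ be the closure after hints at rate $s$. Let $Q_k(s)$ count the variables at which a $k$-chain relative to $D_s$ starts. Then
$$\int_0^1\mathbb E\,Q_k(s)\,ds\le\delta_kn.$$

*Proof.* Let $N_s$ count the pairs $(j,i)$ with $i\notin D_s$ and $i\in\operatorname{cl}(D_s\cup\{j\})$. For such a pair, the hint at $j$ is pivotal for the event $i\in D_s$. Russo's formula gives $\frac{d}{ds}\mathbb E|D_s|\ge\mathbb EN_s$, so $\int_0^1\mathbb EN_s\,ds\le n$.

A true literal implies only true literals. A chain therefore consists of false literals followed by true ones. Consider a $k$-chain starting at $i$.

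If its first $l$ literals are false, contraposition shows that revealing any of their variables certifies $i$. There are at most $N_s/l$ such variables $i$.

Otherwise its $l$th literal is true, and revealing that variable certifies more than $k-l$ variables. At most $N_s/(k-l)$ variables have this property, and $i$ is within distance $2l-2$ of one of them. This accounts for at most $\Delta^{2l}N_s/(k-l)$ variables $i$. Integrating proves the lemma. ∎

### B. Without long chains, local solutions extend

**Lemma 3.** Let the library be tame, let $D$ be closed, and let $B$ be the ball of radius $2r$ about a variable. Suppose the concentric ball of radius $2r+2k$ is a tree and no $k$-chain starts in $B$. Then every assignment on $B$ that is correct on $D\cap B$ and satisfies the checks in $B$ extends to a solution.

*Proof.* Give $D$ its true values and work outward from $B$. Whenever a variable outside $D$ has been assigned, visit its child checks outside $B$. At each one, assign every literal implied by the value of that parent variable. There is no $k$-chain, so the process stops inside the tree. No variable is assigned twice.

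At a visited check, the parent's value is feasible because $D$ is closed. The assigned children are exactly the coordinates that this value makes constant. An unvisited check outside $B$ has no assigned variable outside $D$. After substitution, every relation outside $B$ is therefore nonempty and has no constant coordinate.

In the fail-fast case each such relation is closed under AND, so it contains the zero vector. Set all remaining variables to zero.

In the 2-witness case give the remaining variables their true values. Each residual relation is a conjunction of two-literal clauses. A clause with neither variable assigned is satisfied by the truth. If an assigned value falsifies one literal, then the other is constant in the restricted relation, so it was assigned and is satisfied. ∎

**Theorem 2 (Finite-length global converse).** Fix a tame library, a finite graph of maximum degree $\Delta$, and any transcript. Let $\tau_k$ be the fraction of variables whose radius-$2k$ ball is not a tree. With hints at rate $s$,
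$$\int_0^1\mathbb E\big[P_{\rm LF}(s)-P_{\rm opt}(s)\big]\,ds\le\delta_k+\tau_k.$$

*Proof.* Take $i\notin D_s$. If its ball is a tree and no $k$-chain starts at $i$, Lemma 3 with $r=0$ extends both values of $i$ to solutions. Lemma 2 bounds the exceptions. ∎

*In words.* For a tame library on a graph with few short cycles, logical forcing stops at most observation rates because the evidence has run out.

### C. The random wiring

The next lemma, proved in Appendix A, compares forcing run to completion with DE. It holds for any finite system of kinds and closure operators. Let $\nu$ be a balanced vector of kind frequencies. Let $P(\nu,s)$ be the probability that forcing, with hints at rate $s$, leaves the root of its Galton–Watson tree unresolved.

**Lemma 4.** For $s\in(0,1)$ and $\xi>0$ there are $\varepsilon,c>0$ with the following property. Suppose the kind frequencies are within $\varepsilon$ of $\nu$, and half-edges are matched uniformly within types. Then, for large $n$,
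$$\mathbb P\{P_{\rm LF}<P(\nu,s)-\xi\}\le e^{-cn}.$$

*Proof of Theorem 1(b).* Fix a small $\sigma>0$. Let $k\to\infty$ slowly enough that $\mathbb E\tau_k\to0$. Theorem 2 provides $s_n\le\sigma$ with $\mathbb E[P_{\rm LF}(s_n)-P_{\rm opt}(s_n)]\to0$. Coupling the hints monotonically, we have whp
$$P_{\rm opt}\ge P_{\rm opt}(s_n)\ge P_{\rm LF}(s_n)-o(1)\ge P_{\rm LF}(\sigma)-o(1).$$
Condition on all node kinds in $\lambda_\sigma$. Their frequencies converge by (F1), and the matching is uniform within types. Lemma 4 gives $P_{\rm LF}(\sigma)\ge P_{\rm DE}(\lambda_{2\sigma})-o(1)$ whp. Let $\sigma\downarrow0$ and use (2). ∎

### D. Almost sound decoders

An *anchor* is a subclaim whose value is supplied for free. Anchors are chosen with the graph, before values and erasures are drawn.

**Lemma 5.** For any ensemble and $\xi>0$ there is $\alpha>0$ with the following property. On every wiring with at most $\alpha n$ anchors, every almost sound decoder has expected abstention fraction at least $P_{\rm best}-\xi-o(1)$.

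*Proof.* Choose $r$ so that the root lies outside $\mathcal B_r$ with probability at least $P_{\rm best}-\xi/2$. Choose $\alpha$ with $\alpha\Delta^{2r+1}\le\xi/2$.

For a variable $i$, condition on the graph, the transcript, the anchor values, and all values at distance at least $2r$ from $i$. Call $i$ *free* if both of its values remain possible. By (F1) and (F2), the expected fraction of free variables is at least $P_{\rm best}-\xi-o(1)$.

The conditional law inside the ball is a restriction of a product prior on boundedly many variables. Each value of a free variable therefore has conditional probability at least some $c_r>0$. The expected number of free variables on which the decoder commits is at most $1/c_r$ times its expected number of errors, which is $o(n)$. ∎

*Proof of Theorem 1(a).* By Lemma 5, it suffices to show that $\mathcal B$ almost surely equals the closure $\mathcal C$ of the observed variables in $\mathbb T$. Clearly $\mathcal C\subseteq\mathcal B$.

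Draw an arc $j\to i$ if a common check forces $i$ from $j$ alone. Let $A(i)$ be the set of variables with a directed path to $i$, including $i$. The arcs are independent of which variables are observed. Almost surely, then, every infinite $A(i)$ contains an observed variable, and so $i\in\mathcal C$.

Suppose $i\in\mathcal B\setminus\mathcal C$. Then $A(i)$ is finite and disjoint from $\mathcal C$. For large $r$, consider the first member of $A(i)$ certified in a derivation of $i\in\mathcal B_r$. This step needs at least two premises. With none, the variable would be in $\mathcal C$. With one, the premise would be an earlier member of $A(i)$.

For a 2-witness library this is a contradiction. For a shallow library, Lemma 1 shows that the step forces a zero from ones. If $X_i=1$, all of $A(i)$ consists of ones, again a contradiction. Thus every one in $\mathcal B$ lies in $\mathcal C$.

Finally, take $r$ so large that $\mathcal B_r$ and $\mathcal B$ agree on the finitely many variables sharing a check with $A(i)$. The premises of the step are then ones in $\mathcal B$, so they lie in $\mathcal C$. Its conclusion lies in $\mathcal C\cap A(i)$, which is empty. ∎

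## VI. Where Density Evolution Is Not the Limit

### A. Tree gadgets

A *gadget* is a finite factor tree with prescribed verdicts, some variables fixed as constants, and some variable leaves designated as *ports*. It defines the projection of its solution set onto the ports. We may fix a port, drop a port, or identify one port from each of two gadgets and drop it. We use only trees, since a random wiring does not preserve short cycles.

Let $E=\{111,100,010,001\}$. Any two coordinates take all four values on $E$.

**Lemma 6.** If the library is not flat, then, possibly after exchanging $0$ and $1$, a gadget defines a ternary relation $R_1\supseteq E$ with $011\notin R_1$. If the library is not tame, a gadget also defines $R_2\supseteq E$ with $000\notin R_2$.

*Proof.* For a tame library that is not flat, Definition 1 supplies the relation $x_2\wedge x_3\Rightarrow x_1$. So assume the library is not tame.

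Take a minimal clause implied by a level set, and choose some of its literals. Drop the variables outside the clause and fix the unchosen literals to be false. The resulting relation omits the point falsifying all chosen literals. By minimality, it contains every neighbor of that point.

By Lemma 1 and its dual, some minimal clause has two positive literals and some has two negative literals. Since the library is not 2-witness, some minimal clause has at least three literals. We obtain:

- $R_+\supseteq\{01,10\}$ with $00\notin R_+$;
- $R_-\supseteq\{01,10\}$ with $11\notin R_-$;
- a ternary $R_3$ that omits a point $e$ and contains its three neighbors.

*Case 1: some binary gadget relation has exactly three tuples.* That relation is a two-literal clause. Attaching $R_+$ replaces a negative literal by a positive literal on a new port, and attaching $R_-$ does the reverse. So all two-literal clauses are available. For any literals $\ell_1,\ell_2,\ell_3$ on distinct ports,
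$$\exists w\ \Big[R_3(w)\wedge\bigwedge_{j=1}^3\big(w_j=e_j\ \vee\ \ell_j\big)\Big]\iff\ell_1\vee\ell_2\vee\ell_3.$$
Take $R_1=x_1\vee\bar x_2\vee\bar x_3$ and $R_2=x_1\vee x_2\vee x_3$.

*Case 2: there is no such relation.* Then $R_+$ is inequality, so we can negate ports and assume $e=000$. Fixing one coordinate of $R_3$ to zero cannot leave three tuples, so $110,101,011\notin R_3$. Its projection onto two coordinates contains three tuples and hence all four, so $111\in R_3$. Take $R_1=R_2=R_3=E$. ∎

### B. Proof of Theorem 1(c)

*The ensemble.* For each gadget supplied by Lemma 6, fix a solution with ports $111$, called the *witness*. Create a *main* role of $m$ variables with witness value $1$. Each main variable has $g$ sockets for each port, where $g=\lceil1536/\xi^2\rceil$.

Give every other gadget node its own role or template, with $gm$ representatives. Every gadget edge is a separate socket type. Since the gadgets are trees, the internal matchings produce $gm$ disjoint copies of each. Their ports attach to main variables by independent uniform matchings.

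For a small $\sigma>0$, choose parameters so that each of the following events has probability at most $\sigma$:

- a variable differs from its witness value;
- a constant is unobserved;
- a variable other than a constant is observed;
- a verdict is erased.

We can satisfy these bounds strictly, so a small change $\lambda\mapsto\lambda_s$ makes the ensemble regular.

Call a copy *good* if none of these events occurs in it, ignoring observations of its ports. A good copy imposes exactly its gadget relation. A copy is bad with probability at most $c\sigma$, where $c$ depends only on the gadgets. By (F1), whp at most $4c\sigma gm$ copies are bad.

*Density evolution stalls.* Since $R_1,R_2\supseteq E$, a good copy in $\mathbb T$ determines a port only if both other ports are determined from below. Let $q_l$ bound the probability that a main variable is determined by $l$ generations of copies below it. Distinct subtrees are independent, so we may take
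$$q_0=\sigma,\qquad q_{l+1}=\sigma+6g(c\sigma+q_l^2).$$
For small $\sigma$, induction gives $q_l\le2(1+6gc)\sigma\le\xi$ for all $l$.

*Large sets of zeros are excluded.* Fix a set $S$ of $\omega m$ main variables. Say that an $R_1$ copy *leaves* $S$ if its first port is in $S$ and its other ports are outside. The expected number of such copies is $gm\,\omega(1-\omega)^2$. The expected number of $R_2$ copies with all ports in $S$ is $gm\,\omega^3$.

A transposition in a port matching changes either count by at most $2$. By Azuma's inequality, a shortfall of $\xi gm/8$ has probability at most $e^{-\xi^2gm/1536}\le e^{-m}$. Take a union bound over the $2^m$ sets, and choose $\sigma$ with $4c\sigma<\xi/8$. Then whp:

1. every $S$ with $\xi m\le|S|\le m/2$ is left by a good copy;
2. if $R_2$ is present, every $S$ with $|S|\ge m/2$ contains all ports of a good $R_2$ copy.

*The decoder.* Let $\mathcal S$ be the family of sets left by no good copy. It is closed under unions. For any solution $x$, its set $S(x)$ of main zeros belongs to $\mathcal S$, because $011\notin R_1$.

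By property 1, every member of $\mathcal S$ of size at most $m/2$ has size below $\xi m$. The union of two such members has size below $2\xi m\le m/2$, so it too has size below $\xi m$. Hence
$$\Big|\bigcup_{x:\ |S(x)|\le m/2}S(x)\Big|<\xi m.\tag{4}$$

Run logical forcing, then output $1$ on every remaining main variable outside this union. The decoder can err only if more than half of the true main values are zero, which has probability $e^{-\Omega(n)}$.

If $R_2$ is present, property 2 shows that whp every solution has $|S(x)|<m/2$. The main variables outside (4) are then determined, and the optimal sound decoder certifies them. ∎

## VII. Architecture Optimization

Fix the verifiers, reliabilities and degree laws. The designer can still choose the wiring.

**Theorem 3 (Optimal wiring).** Let $\lambda$ be an ensemble over a tame library, with $\eta=1$.

(a) For every $\alpha>0$ there is a wiring with at most $\alpha n$ anchors on which $P_{\rm LF}\le P_{\rm best}+o(1)$ whp. For a fail-fast library, $O(\Delta/\alpha)$ rounds suffice when $\alpha\le1$.

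(b) As $\alpha\downarrow0$, the least limiting abstention fraction, over all wirings with at most $\alpha n$ anchors and all almost sound decoders, tends to $P_{\rm best}$.

(c) If $\lambda$ is regular, no wiring has a larger limiting $P_{\rm opt}$ than the random wiring.

*Proof.* Part (b) follows from (a) and Lemma 5. Part (c) follows from (2) and Theorem 1(b). For 2-witness libraries, (a) follows from (2) and Theorem 1(a).

For a fail-fast library, number the inputs in fail-fast order and choose $W=\lceil2\Delta/\alpha\rceil$, with $\alpha\le1$. Divide each role and template equally among positions in $\mathbb Z_W$, keeping the degree laws. Connect input $j$ of a check at position $p$ to a variable at position $p+j$, using uniform matchings. Forgetting positions, the local limit is $\mathbb T$. Anchor the variables at positions $0,\dots,\Delta-1$.

On the limit tree, define $\mathcal B$ without using anchors. Every unobserved $i\in\mathcal B$ is forced from other variables of $\mathcal B$. Indeed, for each large $r$ some step forces $i$ from $\mathcal B_r$, and there are only finitely many possible steps.

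By Lemma 1, the premises for an unanchored one are ones at smaller positions. Induction on position certifies every one in $\mathcal B$ within $W$ rounds. The premises for an unanchored zero are ones and at most one zero, which is anchored or has a larger position. Reverse induction certifies every zero in $\mathcal B$ within $W$ more rounds.

The root is thus certified within $2W$ rounds with probability at least $1-P_{\rm best}$. Apply (F1) to the ensemble with positions. ∎

**Remark 1 (Comparison with LDPC codes).** For the $(3,6)$ parity ensemble with perfect verifiers, $P_{\rm best}=0$ at every erasure rate. Above erasure rate $1/2$, a dimension count shows that no wiring with few anchors lets a sound decoder approach this value. Fail-fast verifiers can attain $P_{\rm best}$ because their forcing steps have a direction, which the wiring can respect.

**Remark 2 (The toy example).** Put $\sigma=10^{-3}$. Let $q_l$ be the probability that a variable is zero or is determined from $l$ generations below. A true conclusion is forced only by two certified premises. A true premise is forced only by a failed rule, which needs a false conclusion. So $q_{l+1}\le2\sigma+4\sigma+2q_l^2$, giving $q_l\le7\sigma$. The bound survives a small hint rate, so $P^-_{\rm DE}\ge0.993$.

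Now reveal the boundary, and use at each variable only the two rules that conclude it. The probability $p_l$ of not being a certified one satisfies $p_0=\sigma$ and $p_{l+1}\le\sigma+(\sigma+2p_l)^2$. Hence $P_{\rm best}\le2\sigma=0.002$.

## VIII. Lossy Reasoning Channels

### A. The relaying limit

We now allow $\eta\le1$, and let every agent know the graph. Let $\operatorname{In}(i)$ be the set of nodes with an open directed path to $i$, including $i$. Flooding delivers their observations and verdicts to $i$, and no protocol delivers any others. The optimal sound protocol therefore abstains exactly when these data do not determine $i$. Let $P_{\rm net}$ be its abstention fraction.

On $\mathbb T$, call a node *public* if it starts an infinite open path. The root $o$ *listens* if $\operatorname{In}(o)$ is infinite. The *accessible* nodes are those in $\operatorname{In}(o)$, together with all public nodes if $o$ listens.

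Let $P_{\rm rel}$ be the probability that the root stays unresolved when forcing uses only the data at accessible nodes. This forcing ignores the channels, since the root performs it after collecting the data. Define $P_{\rm pub}$ in the same way using only public nodes.

The *class* of a half-edge is its socket type and side. A half-edge is *open* if its outgoing channel is open. Let $M_{cc'}$ be the expected number of further open class-$c'$ half-edges at the node reached through a class-$c$ half-edge.

Extend $\lambda_s$ by also multiplying each $1-\eta$ by $1-s$. Call $\lambda$ *relay-regular* if $P_{\rm pub}(\lambda_s)\to P_{\rm pub}(\lambda)$ as $s\downarrow0$. By monotonicity, $\lambda_s$ is relay-regular for all but countably many $s$.

**Theorem 4 (Limit with three erasure tiers).** Suppose that the library is tame, that $M$ is irreducible with spectral radius $\rho>1$, and that $\lambda$ is relay-regular. Then on the random wiring,
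$$\mathbb E\,P_{\rm net}\longrightarrow P_{\rm rel}.$$

Let $\mathcal O_\ell$ and $\mathcal I_\ell$ be the sets of nodes that respectively start and end an open nonbacktracking walk of length $\ell$. Let $I_\ell$ be the instance that keeps only the data at $\mathcal O_\ell$. Appendix B proves two lemmas under the hypotheses of the theorem.

**Lemma 7.** There are $\varepsilon_\ell\to0$ and a choice of node $h$ with the following property. For large $n$, the expected number of nodes in $\mathcal O_\ell$ that cannot reach $h$, plus nodes in $\mathcal I_\ell$ that $h$ cannot reach, is at most $\varepsilon_\ell n$.

**Lemma 8.** For every $\zeta>0$ there is $\sigma>0$ such that, for every large $\ell$, whp the closure of $I_\ell$ with hints at rate $\sigma$ has at most $(1-P_{\rm pub}+\zeta)n$ variables.

### B. Proof of Theorem 4

*Achievability.* Fix $\xi>0$. Choose $r$ so that accessible data within distance $2r$ certify the root with probability at least $1-P_{\rm rel}-\xi$. By Lemma 7, all but an expected $O(\Delta^{2r}\varepsilon_\ell)n$ variables of $\mathcal I_\ell$ receive, through $h$, the data of every node of $\mathcal O_\ell$ within distance $2r$. Each variable also receives the data sent along open paths inside that ball. Apply (F1) and let $\ell\to\infty$ to get $\limsup\mathbb EP_{\rm net}\le P_{\rm rel}+\xi$.

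*Converse, step 1: nonpublic data are nearby.* The open descendants of a node of $\mathbb T$ form a branching process. We first check that its size has finite expectation on the event of extinction. Let $\phi$ be its generating function and $q<1$ its extinction vector. Convexity gives $D\phi(q)(1-q)\le1-q$, strictly in every class that can have two children. The other rows of $D\phi(q)$ are rows of $M$. By irreducibility and $\rho>1$, every class leads to a strict row. So $D\phi(q)$ has spectral radius below one, which proves the claim.

Now sum the descendant counts of the nodes whose longest open walk has length in $[2r,\ell)$. By (F1) and the claim, we can choose $r$, independently of $\ell$, so that whp this sum is at most $\xi n$. For all but $\xi n$ variables $i$, every node of $\operatorname{In}(i)\setminus\mathcal O_\ell$ then reaches $i$ in fewer than $2r$ steps.

*Step 2: the public closure is locally computable.* Put $\zeta=\xi\Delta^{-2r-1}$ and take $\sigma$ from Lemma 8. Choose $L$ so that $L$ rounds of forcing on the public data of $\mathbb T$ certify the root with probability greater than $1-P_{\rm pub}-\zeta$. Choose $\ell$ large enough for Lemma 8 and for two further conditions to hold on $\mathbb T$ with probability $1-\xi$:

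- $\mathcal O_\ell$ agrees with the public set within distance $2r+2L$ of the root;
- the root is in $\mathcal I_\ell$ exactly when it listens.

In the finite graph, let $D^L$ be the set certified in $I_\ell$ within $L$ rounds, and let $D_s$ be the full closure with hints at rate $s\le\sigma$. By (F1) and Lemma 8, whp $|D_s\setminus D^L|\le2\zeta n$. So the two sets agree on all but $2\xi n$ of the radius-$2r$ balls.

*Step 3: distant data add nothing.* By Lemma 2, we can choose $k$ large and $s=s_n\le\sigma$ so that a $k$-chain starts in at most $\xi n$ of these balls in expectation. Discard these variables, the earlier exceptions, and the $o(n)$ variables whose relevant bounded neighborhood contains a cycle.

Suppose a remaining $i\in\mathcal I_\ell$ is determined by the data at $\operatorname{In}(i)$, and let $B$ be its ball. By step 1, all those data belong to $I_\ell$ or lie in $B$. Apply Lemma 3 to $I_\ell$ and $D_s$. It shows that $i$ is already determined by the values on $D_s\cap B=D^L\cap B$ and the data at $(\mathcal O_\ell\cup\operatorname{In}(i))\cap B$. By (F2), forcing certifies $i$ from these data. This is a bounded-radius event. Outside the exceptional event of step 2, its counterpart on $\mathbb T$ gives a derivation from accessible data.

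If $i\notin\mathcal I_\ell$, its data lie in a bounded tree, and (F2) applies directly. Combining the two cases with (F1) gives $\liminf\mathbb EP_{\rm net}\ge P_{\rm rel}-O(\xi)$. ∎

**Remark 3 (Relaying beats DE even for AND).** Under the hypotheses of Theorem 4, take AND verifiers, every $\epsilon^{\rm V}>0$, and every return fidelity below one. With positive probability, an unobserved true subclaim listens through a failed test, while its only passing test is public but has a closed return channel. The recursion of [1] never certifies this subclaim, and relaying does. That recursion uses only data in $\operatorname{In}(o)$, so its residual is strictly larger than $P_{\rm rel}$. The assumption $\eta=1$ in Theorem 1 therefore cannot be dropped.

## IX. Outlook

Like [1], we assume independent values and erasures, and we exclude wrong verdicts. Within this model several questions remain. We do not compute $P_{\rm opt}$ for general libraries that are not tame, or the almost sound limit on the random wiring for general libraries that are not flat. Theorem 1(b) gives only two bounds at a jump of DE. Theorem 3 does not cover designs with a positive density of short cycles. Theorem 4 does not cover reducible channel matrices, where several giant components may coexist.

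## X. Conclusion

With perfect channels, the logical form of the verifiers decides whether DE is always a fundamental limit. For flat libraries, neither a better decoder nor a different wiring of the same ensemble helps. For other tame libraries, a better sound decoder does not help on regular random ensembles, but wiring can change the outcome almost completely. For all remaining libraries, some ensembles contain evidence that logical forcing misses. With lossy channels, relaying provides a further gain, which Theorem 4 quantifies for tame libraries.

## Appendix A. Proof of Lemma 4

*A strict barrier.* Let $(u,v)$ be the least fixed point with hints, so that
$$1-u_t=(1-s)(1-F_t(v)),\qquad v=G(u),\qquad P(v)\ge P(\nu,s).$$
Call a type *saturated* if it has zero limiting frequency or $(1-u_t)(1-v_t)=0$. Raise both coordinates of every saturated type to one.

We claim this changes neither $P$ nor the values $F_t,G_t$ at unsaturated types. When check sockets are given with probabilities $u$, a type-$t$ socket lies outside their closure with probability $(1-u_t)(1-G_t(u))$. Saturated sockets are therefore almost surely in the closure already, and giving them changes nothing. Dividing by $1-u_t$ proves the claim for $G_t$. Likewise, a variable with a saturated half-edge is almost surely observed or has a given half-edge. This proves the claim for $F_t$ and $P$.

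For unsaturated $t$ we have $F_t(v)<u_t$. Increase the unsaturated coordinates of $v$ slightly. We obtain $(\bar u,\bar v)$ with $P(\bar v)\ge P(\nu,s)-\xi/2$ and
$$F_t(\bar v)<\bar u_t<1,\qquad G_t(\bar u)<\bar v_t<1\tag{5}$$
for every unsaturated $t$.

*Exploration.* Give every half-edge an independent uniform label in $[0,1]$. An unmatched half-edge is *ready* in either of two cases:

- its variable is observed or has a matched half-edge;
- it is a check socket in the closure of that check's matched sockets.

While a ready half-edge exists, choose one by a fixed rule. Match it to the unmatched opposite half-edge of its type with the smallest label, and call that partner *selected*. Let $x_t$ and $y_t$ be the largest selected labels on the check and variable sides, initially zero.

Given the history, unmatched labels are independent and uniform above their thresholds. So each partner is uniform, and completing the matching at random produces the required law. At termination, the variables that are observed or have a selected half-edge form a closed set.

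*Three estimates.* Fix a small $\kappa>0$. For small $\varepsilon$, the following hold except with probability $e^{-cn}$, uniformly in the kind frequencies.

First, let $t$ be unsaturated, with $N_t$ half-edges on each side. After $j$ matches of this type, the next one increases $-\log[(1-x_t)(1-y_t)]$ by an independent exponential variable of rate $N_t-j$. These are the spacings of exponential order statistics. By the Dvoretzky–Kiefer–Wolfowitz inequality, the unmatched fraction $m_t$ satisfies, at all times,
$$m_t\le(1-x_t)(1-y_t)+\kappa.\tag{6}$$

Second, as long as $y\le\bar v$,
$$m_t\ge(1-y_t)(1-F_t(\bar v))-\kappa.\tag{7}$$
Indeed, a variable half-edge is unmatched if its label exceeds $y_t$, its variable is unobserved, and the labels of its siblings exceed their barriers $\bar v$. Hoeffding's inequality bounds the number of these half-edges for each fixed $y_t$. A finite grid makes the bound uniform.

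Third, as long as $x\le\bar u$,
$$m_t\ge(1-x_t)(1-G_t(\bar u))-\kappa.\tag{8}$$
By idempotence, every matched check socket lies in the closure of the selected sockets. A socket is therefore unmatched if its label exceeds $x_t$ and it is outside the closure of its siblings with labels at most $\bar u$. The same concentration argument applies.

*The barrier is not crossed.* Only one threshold moves at each step, and saturated types cannot cross. If the first crossing is $x_t>\bar u_t$, then (6) and (7) give
$$(1-\bar v_t)(\bar u_t-F_t(\bar v))\le2\kappa.$$
This contradicts (5) for small $\kappa$. Equations (6) and (8) exclude a first crossing $y_t>\bar v_t$ in the same way.

Every unobserved variable whose labels all exceed $\bar v$ thus remains unresolved. By Hoeffding's inequality, there are at least $(P(\bar v)-\xi/2)n$ of them, except with exponentially small probability. ∎

## Appendix B. Proofs for Lossy Channels

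Write $\bar c$ for the class opposite to $c$, and $\mu_c$ for the limiting number of class-$c$ half-edges per variable.

### A. Proof of Lemma 7

Let $\theta^+$ and $\theta^-$ be the probabilities that a uniform node of the limit starts and ends an infinite open path. We show that, for independent uniform nodes $j$ and $i$,
$$\liminf\mathbb P\{j\text{ reaches }i\}\ge\theta^+\theta^-.\tag{9}$$

Explore backward from $i$ in breadth-first order. Keep a queue of unmatched half-edges at nodes known to reach $i$. Match the first one. If its partner is open and belongs to a new node, append that node's other half-edges. The mean matrix has entries $M_{\bar c'\bar c}\,\mu_{c'}/\mu_c$, so it is irreducible with spectral radius $\rho$.

Weight the classes by a positive right eigenvector. During the first $n^{2/3}$ steps, only $o(n)$ nodes are touched. The queue weight therefore has bounded increments and conditional drift bounded below by a positive constant. For any $K$, local convergence shows that the weight exceeds $K$ within a bounded number of steps with probability at least $\theta^--1/K$. From there, Azuma's inequality shows that it grows linearly, except with probability $O(e^{-\Omega(K)})+o(1)$. So with probability at least $\theta^--o(1)$, the queue after $n^{2/3}$ steps has $\Omega(n^{2/3})$ members of some class $c$.

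Next explore forward from $j$, matching open half-edges. By the same argument, it lasts $n^{2/3}$ steps with conditional probability at least $\theta^+-o(1)$. If a class occupies a positive fraction of the first $N$ steps, then whp each class following it under $M$ occupies a positive fraction of the first $\Delta(N+1)$ steps. By irreducibility, a surviving exploration makes $\Omega(n^{2/3})$ steps of class $\bar c$. Each hits the backward queue with probability $\Omega(n^{-1/3})$, so whp one does. This proves (9).

If $j$ reaches $i$ and their distance is at least $\ell$, then $(j,i)\in\mathcal O_\ell\times\mathcal I_\ell$. The limiting density of this product set decreases to $\theta^+\theta^-$. By (9), the expected density of its pairs with no open path tends to zero as $\ell\to\infty$.

Finally, $\mathcal O_\ell\cap\mathcal I_\ell$ has density bounded below uniformly in $\ell$. At a node of degree at least two, one branch can supply an infinite outgoing path and another an infinite incoming path. Averaging over $h$ in this intersection proves the lemma. ∎

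### B. Proof of Lemma 8

*Hints have a small effect on the tree.* Obtain $\lambda_s$ by repairing each missing observation and closed channel independently with probability $s$. With probability at least $s^{\Delta+1}$, independently over variables, a variable's observation and all its outgoing channels are marked for repair. Such a variable is observed, and it is public whenever an adjacent check is public.

Hints at rate $s^{\Delta+1}$ therefore leave the root unresolved in the public instance with probability at least $P_{\rm pub}(\lambda_s)-s$. The subtracted term covers a hint at the root itself. By relay-regularity, choose $\sigma$ so that hints at rate $2\sigma$ leave it unresolved with probability at least $P_{\rm pub}-\zeta/2$.

*Encoding public status in types.* Mark each node with its kind, its hint at rate $\sigma$, and its outgoing channel states. On $\mathbb T$, the *out-bit* of a half-edge says whether its node starts an infinite open path through a different half-edge. Its *in-bit* is the out-bit of its partner.

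At a node, the in-bits are independent given the marks, and their laws depend only on their classes. Together with the marks, they determine the out-bits and whether the node is public. The two bits on an edge are also independent, since they depend on opposite sides of it.

Refine types by these two bits, and refine kinds by the marks and bits, deleting the data at nonpublic nodes. Given its refined type, the two sides of an edge are independent. So the labeled tree is the Galton–Watson tree of a finite kind vector $\nu$. Apply Lemma 4 to $\nu$, with further hints at rate $\sigma$ and error $\zeta/2$. Let $\varepsilon_0,c$ be the resulting constants.

*Counting labelings.* Condition on the marks in the finite graph. Call an assignment of bits to half-edges *typical* if its kind frequencies are within $\varepsilon\le\varepsilon_0$ of $\nu$. Let $H_c$ be the entropy of a class-$c$ in-bit, and put $H=\sum_c\mu_cH_c$. Below, $o_\varepsilon(1)$ vanishes as $n\to\infty$ and then $\varepsilon\to0$.

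Under $\nu$, the conditional entropy of the bits at a node, given its marks, is the sum of its in-bit entropies. So there are at most $\exp\{n(H+o_\varepsilon(1))\}$ typical assignments.

Fix one, and let $N_{t,b}$ count the type-$t$ half-edges with bit pair $b$. If the counts on the two sides do not balance, no matching is compatible with it. Otherwise, the random matching is compatible with probability
$$\prod_t\frac{\prod_bN_{t,b}!}{N_t!}\le\exp\{-n(H-o_\varepsilon(1))\},$$
because the two bits on an edge are independent under $\nu$. Given compatibility, the matching is uniform within refined types.

By Lemma 4 and a union bound, the probability that some compatible typical assignment has closure larger than $(1-P_{\rm pub}+\zeta)n$ is at most $\exp\{-n(c-o_\varepsilon(1))\}$. Fix $\varepsilon$ small enough that this tends to zero.

Finally, define the bits in the finite graph using open nonbacktracking walks of length $\ell-1$ in place of infinite paths. This assignment is compatible with the matching, and the nodes it declares public are exactly $\mathcal O_\ell$. For large $\ell$ it is typical whp, by (F1). ∎
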